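# Private Join Keys Determine the Optimal Size of Linear Sketches for Acyclic Multi-Join Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear sketches estimate the size of a multi-join over data streams to within $\epsilon$ times the product of the Euclidean norms of the relations. For an acyclic query on $r$ relations, the Count sketch method of Heddes, Nunes, Givargis and Nicolau uses $O(3^r r/\epsilon^2)$ counters, and their later work lowers the space to $O(r^2/\epsilon^2)$. We determine the optimal size for every acyclic query. Call a join key *private* if exactly two relations contain it, and let $\nu$ be the size of a maximum matching formed by the private keys. For $\epsilon\le 1/r$ and failure probability $\delta$, we prove that
$$\Theta\big((r+\nu^2)\,\epsilon^{-2}\log(1/\delta)\big)$$
counters are necessary and sufficient. For star queries and for joins on one common key, the average size per relation is therefore independent of $r$, which saves a factor $r$ over the best previous bound. Our sketches accept insertions and deletions in any order, and an update changes a constant number of counters per repetition.

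## 1 Introduction

Query optimizers and stream monitors need join sizes for data that is too large, or changes too quickly, to be scanned on demand. Linear sketches meet this need with a short vector of counters per relation. The AMS sketch [3] handles a single join [2], and Dobra et al. [7] extended it to acyclic multi-joins. Heddes et al. [8] obtained the same guarantee with the fast updates of the Count sketch [6].

The variance bound in [8] contains the factor $3^{r-1}$, and its authors asked whether this can be improved. They later achieved $O(r/\epsilon^2)$ space per relation by building recursive sketches from the leaves of the join tree to its root [9]. This leaves open how much of the dependence on $r$ is necessary, and for which queries.

We answer this question for every acyclic query when $\epsilon\le1/r$. First, we give an unbiased estimator in whose variance $r$ multiplies only the squared *join size*, rather than the product of squared norms. Second, we cancel this remaining term by a correction computed from a few of the relations. Third, we show that the resulting size is optimal among linear sketches with arbitrary decoders.

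## 2 Background

This section fixes the model and states the earlier results. Table 1 lists the main symbols.

**Table 1. Notation**

| Symbol | Definition |
|---|---|
| $[n]=\{0,\dots,n-1\}$ | Domain of a key |
| $F_u$ | Frequency tensor of relation $u$ |
| $\lVert\cdot\rVert$ | Euclidean (Frobenius) norm |
| $Z$ | Join size |
| $P=\prod_u\lVert F_u\rVert^2$ | Product of squared norms |
| $r,\ t$ | Numbers of relations and of private keys |
| $\nu$ | Matching number of the private keys |
| $\otimes,\ \odot$ | Kronecker and Hadamard products |

### 2.1 Multi-join queries

We consider the queries of [8], in which $r\ge2$ relations are connected into a tree by equality predicates. A *key* is a class of attributes that the predicates force to be equal, called a graph component in [8]. The tensor $F_u$ has one mode for each key of $u$, and $Z$ is the sum of $\prod_uF_u$ over all assignments to the keys.

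A key is *private* if it lies in exactly two relations and *shared* otherwise. The number $\nu$ is the largest number of private keys of which no two lie in a common relation.

Root the query at any relation. Each key $a$ then has one parent relation and a set $\operatorname{ch}(a)$ of child relations. View $F_u$ as a matrix whose rows are indexed by its parent key and whose columns are indexed by its child keys. The root has a single row. Define the *messages*
$$y_u=F_uz_u,\qquad z_u=\bigotimes_{a}\ \bigodot_{c\in\operatorname{ch}(a)}y_c, \tag{1}$$
where $a$ runs over the child keys of $u$ and empty products equal 1. The message of the root is $Z$. An unqualified product $\prod_c$ runs over the children of the relation under discussion. Since $z_u$ consists of some of the coordinates of $\bigotimes_cy_c$, we have $\|y_u\|\le\|F_u\|\prod_c\|y_c\|$ and $Z^2\le P$.

### 2.2 Streaming data and linear sketching

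In the general turnstile model, an update adds a real number to one entry of one tensor. A linear sketch stores a random linear image of each $F_u$, with maps chosen independently of the data. Its *size* is the total number of counters. It is *$(\epsilon,\delta)$-accurate* if, on every input, its estimate is within $\epsilon\sqrt P$ of $Z$ with probability at least $1-\delta$.

### 2.3 Count sketch

Throughout, sign functions are 4-wise independent and bin functions are 2-wise independent. Distinct functions are sampled independently.

**Definition 2.1.** A random matrix $\Pi$ with exactly one nonzero entry, equal to $\pm1$, in each column is a *$\lambda$-hash* if, for all $x,y$,
$$\mathbb E\langle\Pi x,\Pi y\rangle=\langle x,y\rangle,\qquad \operatorname{Var}\langle\Pi x,\Pi y\rangle\le\lambda\|x\|^2\|y\|^2 .$$

The Count sketch $\Pi_{j,i}=s(i)\mathbf 1(h(i)=j)$ with $m$ bins is a $(2/m)$-hash [17].

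### 2.4 Multi-join with Count sketches

**Theorem 2.2** ([8, Theorem 3.1]). *Every acyclic query has a linear sketch with $m$ counters per relation and an unbiased estimator of variance at most $3^{r-1}P/m$.*

**Theorem 2.3** ([9, Theorem 1]). *For every acyclic query, an $(\epsilon,\delta)$-accurate estimate can be computed in $O(r^2\epsilon^{-2}\log(1/\delta))$ space.*

We take from [8] the assignment of one bin function to each key and one sign function to each join, as well as the use of convolution and cross-correlation. Evaluating (1) with recursive sketches is the idea of [9].

### 2.5 Other related work

Hashing each mode separately also underlies COMPASS [11]. Our chain sketch is a variant of the recursive sketch of Ahle et al. [1], which builds on Pagh's tensor sketch [15]. Correcting an inner product estimate with known norms goes back to Li, Hastie and Church [14], and control variates for sketches are studied in [13, 16]. Here the norms are unknown, and estimating each one accurately would cost too much.

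The Gaussian testing argument in our lower bound is standard; see, for example, [4]. For norm estimation, the optimal dependence on $\epsilon$ and $\delta$ is known [12].

## 3 Method

### 3.1 Key insight for avoiding accumulated error

Hashing a message perturbs both its direction and its length. A change of direction matters only if some of the norm of the tensors fails to reach the root. The total norm that can be lost is bounded, so these errors sum to a quantity independent of $r$. The errors at shared keys can be charged to lost norm in the same way.

Length errors at private keys do accumulate. Consider a star whose center is $\phi_1\otimes\dots\otimes\phi_d$ and whose leaves are the unit vectors $\phi_c$. Applying Count sketches $C_c$ with $m$ bins changes the join size from 1 to $\prod_c\|C_c\phi_c\|^2$, whose variance can be of order $d/m$.

However, the center also contains the vectors $\phi_c$, so it can measure their *combined* length error. A general center has further components that are irrelevant to the join. We filter these out by contracting a random half of the keys with their messages, and measure the length error on the other half.

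### 3.2 General formulation

A *private child* is a relation whose parent key is private. A *hub* is a relation with a private child, and $q$ denotes the number of hubs. Pair each hub with one of its private children. The pairs whose hubs have even depth are disjoint, as are those whose hubs have odd depth. Hence $q\le2\nu$.

For example, root the join of Sales$(x,y,z)$, Customer$(x)$, Product$(y)$, Store$(z)$ and Staff$(z)$ at Sales. The keys $x,y$ are private, $z$ is shared, and Sales is the only hub.

**Definition 3.1 (Chain sketch).** To map an entry of a tensor with modes $1,\dots,k,0$ to one of $M$ bins, start in state $s=0$ and absorb the modes in this order. Absorbing an index $j$ at width $L$ multiplies the entry by $\sigma(j)\tau(s)$ and replaces the state by $(j+h(s))\bmod L$. Each step has fresh sign functions $\sigma,\tau$ and a fresh bin function $h$ into $[L]$. The width is $kM$ for modes $1,\dots,k$ and $M$ for mode 0. A mode of size greater than $L$ is instead absorbed by a Count sketch of the pair $(j,s)$ into $L$ bins. The final state is the bin.

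**Initialization.** Fix $m\ge2r$. Sample a bin function $h_a:[n]\to[m]$ for each key and a sign function $s_c$ for each non-root relation. On key $a$, a child $c$ uses the Count sketch $C_c$ given by $(h_a,s_c)$. The parent uses bins $h_a$ and signs $\prod_{c\in\operatorname{ch}(a)}s_c$.

Each relation $u$ also receives a chain sketch $\Pi_u$ whose mode 0 is the row mode. It has $48qm$ bins if $u$ is a hub and $48m$ bins otherwise. At leaves we take $\Pi_u=I$.

**Sketching.** Let $\tilde F_u$ be $F_u$ with its Count sketches applied along all keys. We store only $\Pi_u\tilde F_u$, treating tensors as vectors. An update changes one counter.

**Inference.** Evaluate (1) with $\Pi_u^\top\Pi_u\tilde F_u$ in place of $F_u$. Call the resulting vectors $\hat y_u$ and $\hat z_u$. The *base estimate* $X$ is the value at the root.

No tensor has to be expanded. Since $\hat z_u$ is a Kronecker product, each of its factors is absorbed by one circular convolution. One cross-correlation with the counters then gives $\hat y_u$, up to the known signs $\sigma(j)$.

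**Correction.** We first define a *norm sketch* of width $M$. Its input is a tensor $G$ with a set $B$ of modes of size $m\le M$. It merges all other modes into a single mode 0 by a chain sketch $\Gamma$ with $M$ bins. It then stores $\Pi_1\Gamma G$ and $\Pi_2\Gamma G$ for two independent chain sketches with $M$ bins. Given a Kronecker product $p$ on the modes $B$, it returns
$$\hat N=\big\langle(\Pi_1^\top\Pi_1\Gamma G)p,\ (\Pi_2^\top\Pi_2\Gamma G)p\big\rangle,\qquad \hat V=\|\Pi_1\Gamma G\|^2\|p\|^2 .$$
These are estimates of $N=\|Gp\|^2$ and $V=\|G\|^2\|p\|^2$.

Run an independent copy of the base method, with messages $\hat y'_u$ and estimate $X'$. At a hub $v$ with $d$ private children, assign each of them independently and uniformly to one of two *halves*. For each nonempty half $A$, with other half $B$, proceed as follows.

1. Let $G$ be $F_v$ with the copy's Count sketches applied along the keys of $B$. Let $G^*$ be $G$ with the main Count sketches applied along the keys of $A$.
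2. Maintain independent norm sketches of $G$, $G$ and $G^*$, each of width $M=2(q+d)m$.
3. At inference, query them with $p=\bigotimes_{c\in B}\hat y'_c$. Keep $(\hat N',\hat V')$ from the first, $\hat N$ from the second and $\hat N^*$ from the third.
4. Set $T_A=(\hat N^*-\hat N)/\hat N'$ if $\hat N'>\hat V'/(8d)$, and $T_A=0$ otherwise.

The final estimate, with a sum over all nonempty halves of all hubs, is
$$Y=X-X'\sum_AT_A .$$
All stored counters are linear in the data. We call the independent copy, the halves and the first norm sketches together the *pilot*.

### 3.3 Analysis

All constants hidden below are absolute.

**Theorem 3.2.** *For every acyclic query and $m\ge2r$, the base method uses at most $48(r+4\nu^2)m$ counters, and*
$$\mathbb E X=Z,\qquad \operatorname{Var}X\le\frac{19P+4tZ^2}{m}.$$

**Theorem 3.3.** *For every acyclic query and $m\ge2r$, the corrected method uses $O((r+\nu^2)m)$ counters and satisfies $\mathbb E[Y\mid\mathrm{pilot}]=Z$. There is an event $\mathcal G$, determined by the pilot, such that*
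$$\Pr(\mathcal G)\ge1-O\Big(\frac rm\Big),\qquad \mathbb E\big[(Y-Z)^2\mathbf 1_{\mathcal G}\big]=O\Big(\frac1m+\frac{r^2}{m^2}\Big)P .$$

*Proof.* Both theorems are proved in Appendix A. ∎

For $\epsilon\le1$, let $m$ be a large constant multiple of $\epsilon^{-2}+r/\epsilon$. By Markov's inequality, $|Y-Z|\le\epsilon\sqrt P$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ repetitions is thus $(\epsilon,\delta)$-accurate, with size
$$O\big((r+\nu^2)(\epsilon^{-2}+r/\epsilon)\log(1/\delta)\big). \tag{2}$$

In each repetition, the seeds occupy $O(r)$ words and an update changes at most 14 counters. An update to a relation with $k$ children takes $O(k+1)$ time, which is within the $O(r)$ bound of [8]. Inference is slower than in [8]. With the FFT it takes $O(r^2\log m)$ time per stored counter, and its scratch space can exceed the sketch size by a factor $O(r)$.

## 4 Optimality

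The next bound allows arbitrary correlations between the sketching matrices and an arbitrary decoder.

**Theorem 4.1.** *Fix an acyclic query, $\epsilon\le1/8$ and $\delta\le1/16$. For all sufficiently large $n$, every $(\epsilon,\delta)$-accurate linear sketch has size $\Omega((r+\nu^2)\epsilon^{-2}\log(1/\delta))$.*

*Proof.* See Appendix B. ∎

Together with (2), this gives the main result.

**Corollary 4.2.** *If in addition $\epsilon\le1/r$, the optimal size is $\Theta((r+\nu^2)\epsilon^{-2}\log(1/\delta))$.*

**Table 2. Space for $\epsilon\le1/r$, in units of $\epsilon^{-2}\log(1/\delta)$**

| Query | [7, 8] | [9] | This work |
|---|---|---|---|
| One common key | $O(3^rr)$ | $O(r^2)$ | $\Theta(r)$ |
| Star on distinct keys | $O(3^rr)$ | $O(r^2)$ | $\Theta(r)$ |
| Chain on distinct keys | $O(3^rr)$ | $O(r^2)$ | $\Theta(r^2)$ |
| Any acyclic query | $O(3^rr)$ | $O(r^2)$ | $\Theta(r+\nu^2)$ |

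## 5 Conclusion

For $\epsilon\le1/r$, the cost of linearly sketching an acyclic join is determined by the number of relations and the matching number of the private keys. Sparse sketches with fast updates attain this cost. For larger $\epsilon$ our bounds differ by a factor $O(r\epsilon)$, and (2) can exceed the leaf-to-root bound of [9]. That range is not settled here, nor is the case of cyclic queries. The results are theoretical, and we have not optimized the constants.

## A Mean and variance

Both estimates scale linearly when a tensor is multiplied by a positive number, and both vanish if a tensor is zero. We may therefore assume $\|F_u\|=1$ for all $u$. Put $\gamma=2/m$, so that $r\gamma\le1$.

Let $w_u$ be the vector obtained by contracting everything outside the subtree of $u$, with $w_{\rm root}=1$. For every $u$ and every child $c$ of $u$,
$$Z=\langle w_u,y_u\rangle,\qquad \|w_c\|\le\|w_u\|\prod_{c'\ne c}\|y_{c'}\|\le1. \tag{3}$$
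For a private child $c$, fix a unit vector $\phi_c$ with $y_c=\|y_c\|\phi_c$. Its *length error* is $L_c=\|C_c\phi_c\|^2-1$. These errors are independent and centered, with variance at most $\gamma$.

### A.1 Elementary bounds

**Lemma A.1.** *A chain sketch with $M\ge12$ bins is a $(24/M)$-hash. If mode 0 has size at most $M$, entries that differ only in mode 0 never share a bin.*

*Proof.* The second claim follows from the last step of Definition 3.1.

Consider one step $\Pi$ of width $L$. If it is a Count sketch, it is a $(2/L)$-hash. Otherwise, let $x_s,y_s$ be the slices of $x,y$ at state $s$, padded with zeros to $\mathbb Z_L$. Then
$$\langle\Pi x,\Pi y\rangle-\langle x,y\rangle=\sum_{s\ne s'}\tau(s)\tau(s')b_{ss'},\qquad b_{ss'}=\sum_j\sigma(j)\sigma(j+\Delta)x_s(j)y_{s'}(j+\Delta),$$
where $\Delta=h(s)-h(s')$ is uniform. This error is centered, with second moment at most $2\sum_{s\ne s'}\mathbb Eb_{ss'}^2$. Separating $\Delta=0$ from the other values gives
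$$\mathbb Eb_{ss'}^2\le\frac1L\Big(\langle x_s,y_{s'}\rangle^2+2\sum_{\Delta\ne0}\sum_jx_s(j)^2y_{s'}(j+\Delta)^2\Big)\le\frac3L\|x_s\|^2\|y_{s'}\|^2 .$$
So every step is a $(6/L)$-hash.

If $\Pi$ is a $\lambda$-hash, so is $\Pi\otimes I$, by the triangle inequality in $L^2$ over slices followed by Cauchy–Schwarz. Cauchy–Schwarz also gives $\mathbb E\|\Pi x\|^2\|\Pi y\|^2\le(1+\lambda)\|x\|^2\|y\|^2$. By the law of total variance, composing independent hashes therefore multiplies their values of $1+\lambda$. For the chain, $\lambda\le e^{12/M}-1\le24/M$. ∎

**Lemma A.2.** *For $M\ge12$, the outputs $\hat N,\hat V$ of a norm sketch have means $N,V$ and variances $O(V^2/M)$.*

*Proof.* The claim for $\hat V$ follows by composing hashes. Given $\Gamma$, put $x=\Gamma Gp$ and $\tilde V=\|\Gamma G\|^2\|p\|^2\ge\|x\|^2$. The two vectors defining $\hat N$ are independent, with mean $x$ and covariance $\Sigma\preceq(24\tilde V/M)I$. Hence $\hat N$ has conditional mean $\|x\|^2$ and conditional variance $2x^\top\Sigma x+\operatorname{tr}\Sigma^2=O(\tilde V^2/M)$. Finally, $\mathbb E\tilde V^2\le3V^2$, and $\|x\|^2$ has mean $N\le V$ and variance at most $24N^2/M$. ∎

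**Lemma A.3.** *Let $C_{a,u}$ be the Count sketch used by relation $u$ on key $a$. For fixed matrices $H_u$ with $n$ rows,*
$$\mathbb E\prod_{u\ni a}\|C_{a,u}H_u\|^2\le(1+\gamma)\prod_{u\ni a}\|H_u\|^2 .$$

*Proof.* Normalize $\|H_u\|=1$. For $i<i'$, let $b_u(i,i')$ be twice the inner product of rows $i$ and $i'$ of $H_u$. Then $|b_u|\le1$ and $\sum_{i<i'}b_u^2\le2$. Each factor on the left is 1 plus a signed sum of $b_u$ over colliding pairs. A term of the product survives the expectation over signs only if each child selects the same pair as the parent, or no relation selects a pair. So the expectation is $1+\frac1m\sum_{i<i'}\prod_ub_u(i,i')$. Cauchy–Schwarz on two of the factors bounds the sum by 2. ∎

### A.2 Hashing the keys

Let $\tilde Z$ be the join size of the tensors $\tilde F_u$.

**Lemma A.4.** *We have $\mathbb E\tilde Z=Z$ and*
$$\operatorname{Var}\tilde Z\le2e\gamma+2t\gamma Z^2,\qquad \mathbb E\Big(\tilde Z-Z-Z\sum_{c\ \mathrm{private}}L_c\Big)^2\le2e\gamma+(t\gamma)^2 .$$

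*Proof.* For a key $a$ with children $1,\dots,k$, let $E_a(i_0,\dots,i_k)$ indicate that all its indices are equal. Then $Z=\langle\Psi,\bigotimes_aE_a\rangle$, where $\Psi=\bigotimes_uF_u$. Hashing replaces $E_a$ by
$$(E_a+W_a)(i)=\mathbf 1\big(h_a(i_0)=\dots=h_a(i_k)\big)\prod_{l=1}^ks_l(i_0)s_l(i_l).$$
The tensor $W_a$ is centered and vanishes on constant tuples.

For $\mathbb EW_a(i)W_a(i')$ to be nonzero, the values $i_0,i_l,i'_0,i'_l$ must pair up for every $l$. Fix a nonconstant $i$. An index $i_l\ne i_0$ leaves two choices for $i'_0$, and each choice allows at most one $i'$. So each row of the covariance matrix has at most two nonzero entries, each of magnitude at most $1/m$. It follows that $\operatorname{Cov}W_a\preceq\gamma O_a$, where $O_a$ projects onto the nonconstant tuples if $a$ is shared, and $O_a=I$ if $a$ is private.

For a set $S$ of keys, let $K_S$ be $\Psi$ contracted with all $E_a$, $a\notin S$. The terms of the Hoeffding decomposition [10]
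$$\tilde Z=\sum_S\Big\langle K_S,\bigotimes_{a\in S}W_a\Big\rangle$$
are orthogonal, and the term $S=\emptyset$ is $Z$. Bounding each term separately gives
$$\mathbb E\tilde Z^2\le g:=\sum_S\gamma^{|S|}\Big\|\Big(\bigotimes_{a\in S}O_a\Big)K_S\Big\|^2=\Big\langle\Psi,\bigotimes_a(E_aE_a^\top+\gamma O_a)\Psi\Big\rangle .$$

To bound $g$, define $\Phi_u(\theta)=F_u(\bigotimes_a\Theta_a)F_u^\top$ from the leaves upward, where $a$ runs over the child keys of $u$ and
$$\Theta_a=\begin{cases}\Phi_c+\theta\big((\operatorname{tr}\Phi_c)I-\Phi_c\big)&\text{if }\operatorname{ch}(a)=\{c\},\\[4pt] \bigodot_c\Phi_c+\frac\theta2\Big(\big(\prod_c\operatorname{tr}\Phi_c\big)I-\operatorname{Diag}\bigodot_c\Phi_c\Big)&\text{if $a$ is shared.}\end{cases}$$
Here $c$ runs over $\operatorname{ch}(a)$. The coefficients of $1$ and $\theta$ are multilinear maps that preserve positive semidefiniteness. Hence $f(\theta)=\Phi_{\rm root}(\theta)$ is a polynomial with nonnegative coefficients, and $f(0)=Z^2$.

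At $\theta=1$ we claim that $\Theta_a\preceq(\prod_c\operatorname{tr}\Phi_c)I$. For private keys this is an equality. For shared keys, multilinearity reduces the claim to $\Phi_c=x_cx_c^\top$ with unit vectors $x_c$. As there are at least two children, $z=\bigodot_cx_c$ has $\|z\|_1\le1$, so $zz^\top\preceq\operatorname{Diag}|z|$. The claim now follows from $|z_i|+(1-z_i^2)/2\le1$. By induction $\operatorname{tr}\Phi_u(1)\le1$, and therefore $f(\theta)\le Z^2+\theta$ on $[0,1]$.

The number $g$ is computed by the same recursion with $\theta=2\gamma\le1$, except that a private key contributes $\Phi_c+\gamma(\operatorname{tr}\Phi_c)I\preceq(1+\gamma)\Theta_a$. By monotonicity,
$$g\le(1+\gamma)^t(Z^2+2\gamma).$$
Since $t\gamma\le1$, we have $(1+\gamma)^t\le e$ and $(1+\gamma)^t\le1+t\gamma+(t\gamma)^2$. This proves the variance bound.

For a private key $a$ with child $c$, we have $K_{\{a\}}=w_cy_c^\top$ and $L_c=\langle\phi_c\phi_c^\top,W_a\rangle$. Subtracting $ZL_c$ replaces $K_{\{a\}}$ by $K_{\{a\}}-Z\phi_c\phi_c^\top$. This lowers its squared norm by $Z^2$, because $\langle K_{\{a\}},\phi_c\phi_c^\top\rangle=Z$. The second quantity in the lemma is thus at most $g-Z^2-t\gamma Z^2$, which gives the stated bound. ∎

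### A.3 Compressing the relations

Put $\Lambda_u=\prod_c\|\hat y_c\|^2\ge\|\hat z_u\|^2$. Let $\kappa_u=1+1/q$ at hubs and $\kappa_u=1$ elsewhere, and define
$$D_u=\begin{cases}\Lambda_u\|\tilde F_u\|^2/(2q)&\text{at hubs},\\ \big(\Lambda_u\|\tilde F_u\|^2-\|\tilde F_u\hat z_u\|^2\big)/2&\text{elsewhere.}\end{cases}$$
In both cases,
$$\|\tilde F_u\hat z_u\|^2+2D_u\le\kappa_u\Lambda_u\|\tilde F_u\|^2. \tag{4}$$

**Lemma A.5.** *Over the choice of $\Pi_u$ alone, $\hat y_u$ has mean $\tilde F_u\hat z_u$ and covariance at most $(D_u/m)I$.*

*Proof.* Leaves have no error. For other relations, drop the subscript $u$ and put $W=\Pi^\top\Pi-I$. The error in a unit direction $x$ is $\langle x\otimes\hat z,W\tilde F\rangle$. It is centered, and Lemma A.1 gives the claim at hubs.

Elsewhere all child keys are shared, so $\|\hat z\|_1^2\le\Lambda$. Write the error as $\sum_b\hat z(b)\langle x\otimes\mathbf e_b,W\tilde F\rangle$. By Lemma A.1, $W$ vanishes between entries of the same column. We may therefore delete column $\tilde F_b$ from $\tilde F$ in the $b$-th term. Two applications of Cauchy–Schwarz bound the variance by
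$$\frac{\|\hat z\|_1}{2m}\sum_b|\hat z(b)|\big(\|\tilde F\|^2-\|\tilde F_b\|^2\big)\le\frac{\|\hat z\|_1^2\|\tilde F\|^2-\|\tilde F\hat z\|^2}{2m}\le\frac Dm .\qquad∎$$

**Proof of Theorem 3.2.** The size is at most $48(r+q^2)m$, and $q\le2\nu$.

Condition on the Count sketches of all keys. Messages from different children are then independent, so by induction $\mathbb EX=\tilde Z$. Let $\alpha_u=\mathbb E\|\hat y_u\|^2$, and let $\beta_u$ be the product of $\kappa_v\|\tilde F_v\|^2$ over the subtree of $u$. Since $\hat y_u$ has at most $m$ coordinates, Lemma A.5 and (4) give
$$\alpha_u+\mathbb ED_u\le\kappa_u\|\tilde F_u\|^2\prod_c\alpha_c. \tag{5}$$
In particular $\alpha_u\le\beta_u$.

We show by induction that $\operatorname{Cov}\hat y_u\preceq\frac1m(\beta_u-\alpha_u)I$. Expand the second moment of $\bigotimes_c\hat y_c$ into means and covariances. This bounds the operator norm of $\operatorname{Cov}\hat z_u$ by
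$$\prod_c\Big(\alpha_c+\frac{\beta_c-\alpha_c}m\Big)-\prod_c\alpha_c\le\frac1m\Big(\prod_c\beta_c-\prod_c\alpha_c\Big).$$
The inequality holds because the left side is a polynomial in $1/m$ with nonnegative coefficients and no constant term. By the law of total covariance and (5),
$$m\,\|\operatorname{Cov}\hat y_u\|_{\rm op}\le\kappa_u\|\tilde F_u\|^2\Big(\prod_c\beta_c-\prod_c\alpha_c\Big)+\mathbb ED_u\le\beta_u-\alpha_u .$$

Now remove the conditioning. Applying Lemma A.3 once per key gives
$$\mathbb E(X-\tilde Z)^2\le\frac{\mathbb E\beta_{\rm root}}m\le\frac{(1+\gamma)^r\prod_u\kappa_u}m\le\frac{e^2}m. \tag{6}$$
Add the variance from Lemma A.4 and use $4e+e^2<19$. ∎

This proof remains valid with at most $q$ hubs, at most $r$ relations, and an uncompressed root. We record a consequence. At a hub $v$, choose some child keys, hash $F_v$ along them, and contract these modes with the estimated messages. Call the result $U$, and let $U_0$ be the corresponding exact contraction. Each entry of $U$ is a base estimate whose root tensor is a slice of $F_v$. Summing over the slices yields
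$$\mathbb EU=U_0,\qquad\mathbb E\|U-U_0\|^2\le23r/m. \tag{7}$$

### A.4 The total loss of norm

Let $\mu_u=\kappa_u(1+\gamma)^{k_u}$, where $k_u$ is the number of child keys of $u$. Note that $\prod_u\mu_u\le e^2$.

**Lemma A.6.** *There are numbers $\eta_u\ge\|y_u\|^2$ with the following properties.*

*(a) Let $G$ be $F_u$ hashed along $k$ of its child keys, and let $B$ be the set of children on those keys. Then*
$$\mathbb E\Big[\|G\|^2\prod_{c\in B}\|\hat y_c\|^2\Big]\le(1+\gamma)^k\prod_{c\in B}\eta_c.$$

*(b) The nonnegative numbers $\Delta_v=\|w_v\|^2(\mu_v\prod_c\eta_c-\|y_v\|^2)$ satisfy $\sum_{v\ \mathrm{hub}}\Delta_v=O(1+r^2/m)$.*

*Proof.* Let $G_u$ be $F_u$ hashed along all its child keys. Put $\Omega_u=\hat z_u\hat z_u^\top+\Lambda_uI/(2q)$ at hubs and $\Omega_u=(\hat z_u\hat z_u^\top+\Lambda_uI)/2$ elsewhere. Then $\hat z_u\hat z_u^\top\preceq\Omega_u\preceq\kappa_u\Lambda_uI$. Define
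$$H_u=G_u\Omega_u^{1/2},\qquad\eta_u=\mathbb E\|H_u\|^2 .$$
As $G_u\hat z_u$ has mean $y_u$, we get $\eta_u\ge\|y_u\|^2$.

By Lemma A.5, the average of $\|\hat y_c\|^2$ over $\Pi_c$ is at most $\|\tilde F_c\hat z_c\|^2+D_c=\|C_cH_c\|^2$. For the children $c$ of $u$, the matrices $H_c$ are independent of each other and of the hashes on the keys of $u$. Applying Lemma A.3 once per key proves (a).

By (a), the number $\ell_u=\mu_u\prod_c\eta_c-\eta_u$ is nonnegative. Let $\pi_u$ be the product of the $\mu_v$ over the subtree of $u$, so that $\eta_u\le\pi_u\le e^2$. Then
$$\pi_u-\eta_u=\ell_u+\mu_u\Big(\prod_c\pi_c-\prod_c\eta_c\Big)\ge\ell_u+\sum_c(\pi_c-\eta_c)\prod_{c'\ne c}\eta_{c'} .$$
Multiplying by $\|w_u\|^2$ and using (3) gives
$$\|w_u\|^2(\pi_u-\eta_u)\ge\|w_u\|^2\ell_u+\sum_c\|w_c\|^2(\pi_c-\eta_c).$$
These inequalities telescope to $\sum_u\|w_u\|^2\ell_u\le e^2$. At a hub, (7) and (a) give
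$$\eta_v=\mathbb E\|G_v\hat z_v\|^2+\frac{\mathbb E[\Lambda_v\|G_v\|^2]}{2q}\le\|y_v\|^2+\frac{23r}m+\frac{e^2}{2q}.$$
Hence $\Delta_v\le\|w_v\|^2\ell_v+23r/m+e^2/(2q)$. Summing over the $q\le r$ hubs proves (b). ∎

### A.5 The correction

Fix a half $A$ at a hub $v$, with $B,d,M,G,p$ as in Section 3.2. Put
$$U=Gp,\qquad N=\|U\|^2,\qquad V=\|G\|^2\|p\|^2,\qquad L_A=\sum_{c\in A}L_c.$$
Define the quadratic form
$$J(U)=\sum_{c\in A}\|(I-\phi_c\phi_c^\top)U\|^2\le d\|U\|^2,$$
in which each projection acts on the key of $c$. Finally, let
$$\xi_A=\min\Big\{d,\ \frac{J(U)+V-N}N\Big\},$$
with $\xi_A=d$ if $N=0$.

**Lemma A.7.** $Z^2\,\mathbb E\sum_A\xi_A=O(1+r^2/m)$.

*Proof.* Let $U_0$ be $F_v$ contracted with the exact messages of $B$. Put $\omega=\|w_v\|^2\prod_{c\notin B}\|y_c\|^2\le1$. The join size is the inner product of $U_0$ with a tensor of squared norm at most $\omega$. So $Z^2\le2\omega N+2\|U-U_0\|^2$, and
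$$Z^2\xi_A\le2\omega\big(J(U)+V-N\big)+2d\|U-U_0\|^2. \tag{8}$$

First fix the halves. By (7),
$$\mathbb EN\ge\|U_0\|^2,\qquad\mathbb EJ(U)\le J(U_0)+23dr/m.$$
Lemma A.6(a) gives $\mathbb EV\le\mu_v\prod_{c\in B}\eta_c$. Since $\|y_v\|^2\le\|U_0\|^2\prod_{c\notin B}\|y_c\|^2$, it follows that $\omega\,\mathbb E(V-N)\le\Delta_v$.

Now average over the halves. Decompose $F_v=\sum_SF^S$ orthogonally over the sets $S$ of its private children. Here $F^S$ is obtained by applying $I-\phi_c\phi_c^\top$ for $c\in S$ and $\phi_c\phi_c^\top$ for the other private children. Then
$$\omega J(U_0)=\|w_v\|^2\prod_c\|y_c\|^2\sum_{S\subseteq A}|S|\,\|F^S\|^2 .$$
Because $|S|\Pr(S\subseteq A)=|S|2^{-|S|}\le1$, the last sum has expectation at most $1-\|F^\emptyset\|^2$. Moreover, $\|y_v\|^2\le\|F^\emptyset\|^2\prod_c\|y_c\|^2$. Therefore $\mathbb E[\omega J(U_0)]\le\Delta_v$.

The right side of (8) thus has expectation at most $4\Delta_v+92dr/m$. Each hub has two halves, and the values $d$ sum to $t<r$ over the hubs. Lemma A.6(b) completes the proof. ∎

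**Proof of Theorem 3.3.** The norm sketches use $O(\sum_{\rm hubs}(q+d)m)=O((\nu^2+r)m)$ counters. Let $\mathcal G$ be the event that every nonempty half satisfies
$$V/2\le\hat V'\le2V,\qquad|\hat N'-N|\le\frac V{32\sqrt{d(q+d)}}. \tag{9}$$
By Lemma A.2 and Chebyshev's inequality, a half violates (9) with probability $O(d/m)$. So $\Pr(\mathcal G)\ge1-O(r/m)$.

Condition on the pilot, and let $N^*=\|G^*p\|^2$. Then $\mathbb E\hat N^*=\mathbb EN^*=N=\mathbb E\hat N$. Each $T_A$ is therefore centered, which proves $\mathbb E[Y\mid\text{pilot}]=Z$. The pairs $(T_A,L_A)$ depend on disjoint collections of the remaining hash functions, so they are independent.

We claim that for each pilot in $\mathcal G$,
$$\mathbb E(T_A-L_A)^2=O\Big(\frac1{qm}+\frac{d^2}{m^2}+\frac{\xi_A}m\Big). \tag{10}$$

*Case 1: $\hat N'\le\hat V'/(8d)$.* Then (9) gives $N\le V/(2d)$, so $\xi_A=d$. As $T_A=0$ and $\mathbb EL_A^2\le d\gamma$, the claim holds.

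*Case 2: $\hat N'>\hat V'/(8d)$.* Then (9) gives $N>V/(32d)$ and $\hat N'\ge2N/3$. Write
$$\hat N'(T_A-L_A)=\big[(\hat N^*-N^*)-(\hat N-N)\big]+(N-\hat N')L_A+\big[N^*-N-NL_A\big].$$
The first term has second moment $O(V^2/M)$, by Lemma A.2 and $\mathbb E\|G^*\|^4\le(1+\gamma)^d\|G\|^4$. The second term has the same bound, by (9).

For the third term, let $\rho_S$ be the Gram matrix of $U$ on the modes $S\subseteq A$, with the other modes summed out. It is positive semidefinite with trace $N$, so $\|\rho_S\|\le N$. We have the orthogonal expansion
$$N^*=\sum_{S\subseteq A}\Big\langle\rho_S,\bigotimes_{c\in S}(C_c^\top C_c-I)\Big\rangle.$$
The covariance bound in the proof of Lemma A.4 gives
$$\mathbb E(N^*-N-NL_A)^2\le\gamma\sum_{c\in A}\|\rho_{\{c\}}-N\phi_c\phi_c^\top\|^2+N^2\sum_{|S|\ge2}\gamma^{|S|}\le2\gamma NJ(U)+(d\gamma N)^2 .$$
The last step uses $\|\rho_{\{c\}}-N\phi_c\phi_c^\top\|^2\le2N(N-\phi_c^\top\rho_{\{c\}}\phi_c)$. Altogether,
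$$\mathbb E(T_A-L_A)^2=O\Big(\frac{V^2}{N^2M}+\frac{J(U)}{Nm}+\frac{d^2}{m^2}\Big).$$
Here $J(U)/N\le\xi_A$. If $V\le2N$, the first term is $O(1/(qm))$. Otherwise $V/N\le\min\{32d,\,2(V-N)/N\}\le32\xi_A$, so the first term is $O(d\xi_A/M)=O(\xi_A/m)$. This proves (10). As $\xi_A\le d\le m$, it also follows that $\mathbb ET_A^2=O(d/m)$.

Finally, decompose the error as
$$Y-Z=(X-\tilde Z)+\Big(\tilde Z-Z-Z\sum_AL_A\Big)+Z\sum_A(L_A-T_A)+(Z-X')\sum_AT_A .$$
We bound the second moment of each term on $\mathcal G$, now averaging over the pilot as well.

- The first two terms contribute $O(1/m+r^2/m^2)$, by (6) and Lemma A.4.
- Given the pilot, the third term is a sum of at most $2q$ independent centered variables. By (10) and Lemma A.7, it contributes $O(1/m+r^2/m^2)$.
- Given a pilot in $\mathcal G$, the fourth term has second moment $(Z-X')^2\,O(r/m)$. By Theorem 3.2, it contributes $O(r^2/m^2)$. ∎

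## B Lower bound

**Proof of Theorem 4.1.** The Bretagnolle–Huber inequality [5] states that the two error probabilities of any test between two distributions sum to at least $\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}$ is their Kullback–Leibler divergence, in either direction. A test with both errors at most $2\delta$ therefore forces
$$\mathrm{KL}\ge\ln\frac1{8\delta}\ge\frac14\ln\frac1\delta. \tag{11}$$
Let $m_u$ be the number of counters of relation $u$. In both tests below, the sketching matrices are revealed to the tester.

*Each relation.* Fix $u$ and one of its keys $a$. All tuples will have value 0 on every other key. Draw $i\in[n]$ uniformly and reveal it. Every relation other than $u$ holds a single tuple of frequency 1, with $a=i$ if it contains $a$. Along $a$, let
$$F_u=g\pm4\epsilon\sqrt n\,\mathbf e_i,\qquad g\sim\mathcal N(0,I_n),$$
where the sign is the hypothesis.

For large $n$, with probability at least $1-\delta$ we have $\sqrt P=\|F_u\|\le2\sqrt n$ and $|g_i|<2\epsilon\sqrt n$. Since $Z=g_i\pm4\epsilon\sqrt n$, an accurate estimate then reveals the sign.

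Restrict the matrix of $u$ to these $n$ coordinates, and let $R$ be the orthogonal projection onto its row space. Given the matrices and $i$, the divergence is $32\epsilon^2n\|R\mathbf e_i\|^2$. Its average over $i$ is at most $32\epsilon^2m_u$. By (11), $m_u=\Omega(\epsilon^{-2}\log(1/\delta))$ for every $u$.

*The matching.* Suppose $\nu\ge1$, and take a maximum matching of private keys. Again all other keys have value 0. Give both relations of the $l$-th matched key the same vector $x_l\sim\mathcal N(0,\sigma^2I_n/n)$, independently over $l$. Every other relation holds the all-zero tuple with frequency 1. The hypotheses are $\sigma^2=1$ and $\sigma^2=1+\zeta$, where $\zeta=4\epsilon/\nu$.

Because the matched keys are private, $Z=\sqrt P=\prod_l\|x_l\|^2$. As $n\to\infty$, this converges in probability to 1 under the first hypothesis and to $(1+\zeta)^\nu\ge1+4\epsilon$ under the second. Since $(1-\epsilon)(1+4\epsilon)>1+\epsilon$, thresholding the estimate gives a test with both errors at most $2\delta$ for large $n$.

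The tester sees a linear image of $(x_1,\dots,x_\nu)$ of rank at most $\sum_um_u$. Each dimension contributes $\frac12(\zeta-\ln(1+\zeta))\le\zeta^2/4$ to the divergence. By (11), $\sum_um_u=\Omega(\nu^2\epsilon^{-2}\log(1/\delta))$. Combining the two bounds proves the theorem. ∎

## References

1. T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
2. N. Alon, P. B. Gibbons, Y. Matias, M. Szegedy. Tracking join and self-join sizes in limited storage. PODS, 1999.
3. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC, 1996.
4. A. Andoni, H. L. Nguyen, Y. Polyanskiy, Y. Wu. Tight lower bound for linear sketches of moments. ICALP, 2013.
5. J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 47, 1979.
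6. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
7. A. Dobra, M. Garofalakis, J. Gehrke, R. Rastogi. Processing complex aggregate queries over data streams. SIGMOD, 2002.
8. M. Heddes, I. Nunes, T. Givargis, A. Nicolau. Convolution and cross-correlation of Count sketches enables fast cardinality estimation of multi-join queries. *Proc. ACM Manag. Data* 2(3), Article 129, 2024.
9. M. Heddes, I. Nunes, T. Givargis, A. Nicolau. Approximating tensor network contraction with sketches. arXiv:2603.07387, 2026.
10. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
11. Y. Izenov, A. Datta, F. Rusu, J. H. Shin. COMPASS: Online sketch-based query optimization for in-memory databases. SIGMOD, 2021.
12. T. S. Jayram, D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms* 9(3), 2013.
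13. K. Kang, K. Wang, D. Zhang, R. Pratap, B. D. Verma, B. H. W. Wong. It's all in the (exponential) family: An equivalence between maximum likelihood estimation and control variates for sketching algorithms. arXiv:2601.22378, 2026.
14. P. Li, T. J. Hastie, K. W. Church. Improving random projections using marginal information. COLT, 2006.
15. R. Pagh. Compressed matrix multiplication. *ACM Trans. Comput. Theory* 5(3), 2013.
16. R. Pratap, B. D. Verma, R. Kulkarni. Improving Tug-of-War sketch using control-variates method. arXiv:2203.02432, 2022.
17. K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. ICML, 2009.
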